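\documentclass[3p]{elsarticle}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{thmtools}
\usepackage{thm-restate}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Corollary]{corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\LZtrip}{LZ\textsubscript{3}}
\newcommand{\zn}{\hat{z}}

\begin{document}

\begin{frontmatter}
\title{Sharp Comparison of LZ77-type Parsings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $z$ and $z_3$ be the sizes of the LZ77 parsings of a string into pairs and into triples, and let $\zn$ and $\zn_3$ be the corresponding sizes when a phrase may not overlap its source. Kosolobov and Shur found the worst-case cost of forbidding overlaps up to a constant factor. We find it up to an additive term. Consider the strings of length at most $n$ over $\sigma\ge2$ letters for which one of the four sizes is at most $N$, and put $\rho=n/(N\log_\sigma N)$.\\
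\indent $\bullet$ For fixed $\sigma$ and $\log n=o(N)$, we determine the maximum of each of the other three sizes up to $o(N)$. In particular, the maximum of $\zn$ is $N\Lambda(\rho)+o(N)$ given $z\le N$ and $N+N\Lambda(\rho-1)+o(N)$ given $z_3\le N$, where $\Lambda(x)=\min_{k=0,1,\ldots}(k+x/2^k)$.\\
\indent $\bullet$ For all $\sigma\le N$ and $N\log_\sigma N\le n\le 2^{N/\log N}$, we determine these two maxima up to $O(N)$. Over large alphabets they are not within $O(N)$ of each other: for $\sigma=N$ and $n=N^2$, the maximum for pairs is smaller by $(1+o(1))N\log\log\log N$.
\end{abstract}
\begin{keyword}
LZ77 \sep non-overlapping phrases \sep extremal strings \sep Gray code \sep de Bruijn sequence
\end{keyword}
\end{frontmatter}

\section{Introduction}

The name LZ77 is shared by several greedy parsings. In the original one~\cite{LZ76,LZ77}, a phrase is a copy of an earlier substring followed by an explicit letter, and it is stored as a triple. In a later version~\cite{StorerSzymanski}, the explicit letter is dropped and a copy is stored as a pair. In both versions one may allow or forbid an overlap between a copy and its source. Following Kosolobov and Shur~\cite{KS}, we write $z$ and $z_3$ for the numbers of phrases in the parsings with pairs and with triples when overlaps are allowed, and $\zn$ and $\zn_3$ for these numbers when overlaps are forbidden. It is shown in~\cite{KS} that
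\begin{equation}\label{EqKS}
z_3\le z\le 2z_3,\qquad \zn_3\le\zn\le2\zn_3,\qquad z\le\zn,\qquad z_3\le\zn_3,
\end{equation}
that $\zn\le z\cdot O(\log\frac{n}{z\log_\sigma z})$ for strings of length $n$ over $\sigma$ letters, and that the same bound relates $\zn_3$ to $z_3$.\footnote{The default base of logarithms is $2$.} This refines the estimate $\zn\le z\cdot O(\log\frac nz)$, which follows from~\cite{Gawrychowski}. The examples in~\cite{KS} attain the refined bound up to a constant factor.

Since then, the worst-case ratio between LZ77 and several other schemes has been shown to be $\Theta(\log n)$. This was done for optimal LZ-End parsings and grammars by Bille et al.~\cite{BilleEtAl}, and for collage systems and the lex-parse by Shibata and Fujie~\cite{ShibataFujie}. For the four basic variants, we know of no worst-case bounds better than those of~\cite{KS}. These bounds say little about the cost of overlaps for strings that are compressible by a moderate factor. For such strings the logarithm is itself a constant, so the whole answer is hidden in the $O$-notation. For example, if the non-overlapping parsing with pairs does not compress a string at all, how well can the original LZ77 compress it?

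We answer such questions by computing the extremal functions themselves. For distinct $\alpha,\beta\in\{z_3,z,\zn_3,\zn\}$, let $W_{\alpha\to\beta}=W_{\alpha\to\beta}(n,\sigma,N)$ be the maximum of $\beta(s)$ over all strings $s$ over an alphabet of size $\sigma$ such that $|s|\le n$ and $\alpha(s)\le N$. Throughout the paper,
\[
L=\log_\sigma N,\qquad \rho=\frac{n}{NL},\qquad
\Lambda(x)=\min_{k=0,1,2,\ldots}\Bigl(k+\frac{x}{2^k}\Bigr),\qquad \Lambda^+(x)=1+\Lambda(x-1).
\]
Thus $\rho$ is the compression factor obtained when each of $N$ phrases is charged $\log N$ bits. For $x\ge1$, the function $\Lambda$ is the piecewise linear interpolation of $1+\log x$ at the powers of two.

\begin{restatable}{theorem}{thmfixed}\label{FixedTheorem}
Let $\sigma\ge2$ be fixed, $N\to\infty$, and $\log n=o(N)$. Then $W_{\alpha\to\beta}=N\,\Psi(\rho)+o(N)$, where $\Psi(\rho)$ is given by the following table:
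\[
\begin{array}{l|cccc}
 & \beta=z_3 & \beta=z & \beta=\zn_3 & \beta=\zn\\ \hline
\alpha=z_3 & - & \min\{\rho,2\} & \Lambda(\rho) & \Lambda^+(\rho)\\
\alpha=z & \min\{\rho,1\} & - & \Lambda(\rho) & \Lambda(\rho)\\
\alpha=\zn_3 & \min\{\rho,1\} & \min\{\rho,2\} & - & \min\{\rho,2\}\\
\alpha=\zn & \min\{\rho,1\} & \min\{\rho,1\} & \min\{\rho,1\} & -
\end{array}
\]
\end{restatable}

The four entries with $\Lambda$ and $\Lambda^+$ are the main content of the theorem, and for them the condition $\log n=o(N)$ is also necessary. The question asked above has the following answer: by a factor of three, and by no more.

\begin{restatable}{corollary}{corthird}\label{ThirdCorollary}
Let $\sigma\ge2$ be fixed, $n\to\infty$, and $H=n/\log_\sigma n$. Every string of length $n$ over $\sigma$ letters satisfies $\zn\le z+\frac12H+o(H)$ and $\zn\le z_3+\frac23H+o(H)$. There are such strings with $\zn\sim H$ and $z\sim\frac12H$, and there are such strings with $\zn\sim H$ and $z_3\sim\frac13H$.
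\end{restatable}

In~\cite{KS}, the cost of overlaps obeys the same bounds for pairs and for triples. By Theorem~\ref{FixedTheorem}, over a fixed alphabet this remains true even up to $o(N)$. Over large alphabets it fails: the bound for pairs can be improved by an unbounded amount per phrase, and the bound for triples cannot.

\begin{restatable}{theorem}{thmlarge}\label{LargeTheorem}
Let $2\le\sigma\le N$ and $NL\le n\le2^{N/\log N}$. Define $\lambda\ge1$ by $\lambda^\lambda=\log\frac{2n}{N}$. Then, for $\beta\in\{\zn_3,\zn\}$,
\[
W_{z_3\to\beta}=N\log\frac{n}{NL}\pm O(N),\qquad
W_{z\to\beta}=N\log\frac{n}{N\max\{L,\lambda\}}\pm O(N),
\]
where the implied constants are absolute.
\end{restatable}

The choice $\sigma=N$ puts no restriction on the alphabet, since a string with at most $N$ phrases has at most $N$ distinct letters. For $\sigma=N$ and $n=N^2$, the two maxima are $N\log N\pm O(N)$ and
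\[
N(\log N-\log\log\log N+\log\log\log\log N)\pm O(N).
\]

Several of our tools come from~\cite{KS}: cutting an overlapping phrase into pieces of doubling lengths, counting short strings (an argument going back to~\cite{LZ76}), and concatenating powers of strings taken along a Gray code. The examples in~\cite{KS} are parsed with up to four phrases per power, whereas a sharp bound allows only one. Since a pair cannot substitute a letter, we replace the Gray code by a sequence in which each step deletes or duplicates a segment. Such steps never introduce a letter that is absent from the current string. This obstacle turns out to be inherent, and it is the source of the term $\lambda$.

Section~\ref{SectPrelim} contains the definitions and basic tools. Theorem~\ref{FixedTheorem} and Corollary~\ref{ThirdCorollary} are proved in Section~\ref{SectFixed}, and Theorem~\ref{LargeTheorem} in Section~\ref{SectLarge}. Section~\ref{SectConclusion} lists the questions that remain.

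\section{Preliminaries}\label{SectPrelim}

All strings are over an alphabet $\Sigma$ of size $\sigma$ that contains the letters $0$ and $1$. Positions are numbered from $1$. We write $[i..j]$ for an interval of integers and $s[i..j]$ for the corresponding substring of $s$. A number $p\in[1..|s|]$ is a \emph{period} of $s$ if any two letters of $s$ at distance $p$ are equal.

A substring $s[i..j]$ is a \emph{copy with offset $p$} if $1\le p<i$ and $s[i..j]=s[i{-}p..j{-}p]$. The copy is \emph{non-overlapping} if $j-p<i$. A decomposition of $s$ into nonempty \emph{phrases} is an \emph{LZ-type parsing} if each phrase is a letter or a copy. It is an \emph{\LZtrip-type parsing} if each phrase without its last letter is empty or a copy. Requiring all these copies to be non-overlapping, we get \emph{novLZ-type} and \emph{nov\LZtrip-type} parsings. The \emph{LZ, \LZtrip, novLZ}, and \emph{nov\LZtrip{} parsings} are built from left to right by always taking the longest admissible phrase. Their sizes are $z$, $z_3$, $\zn$, and $\zn_3$, respectively.

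\begin{lemma}[{\cite[Th.~1]{LZ76}, \cite[Lem.~2]{KS}}]\label{Optimal}
Each of the four greedy parsings has the minimum size among the parsings of its type.
\end{lemma}

We call an interval $[i..j]$ \emph{new} if no occurrence of $s[i..j]$ starts before position $i$, and \emph{fresh} if no occurrence of $s[i..j]$ ends before position $i$. Every new interval is fresh.

\begin{lemma}\label{Intervals}
(a) If $s$ has $m$ pairwise disjoint fresh (resp., new) intervals, then $\zn_3\ge m$ (resp., $z_3\ge m$).

(b) If $s$ has $m$ fresh (resp., new) intervals of length at least $2$, any two of which share at most one position, then $\zn\ge m$ (resp., $z\ge m$).
\end{lemma}
\begin{proof}
A new interval cannot lie inside a copy, and a fresh one cannot lie inside a non-overlapping copy. So in~(a) each interval contains the last position of a phrase. In~(b) each interval contains two adjacent positions from different phrases, and no such pair belongs to two of the intervals.
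\end{proof}

For $x\ge0$, the graph of $\Lambda$ is the polygonal line through $(0,0)$ and the points $(2^k,k+1)$, $k\ge0$. The graph of $\Lambda^+$ is the polygonal line through $(0,0)$ and the points $(2^k+1,k+2)$, $k\ge0$. We have $\Lambda(x)\le\Lambda^+(x)\le x$, and both functions lie between $\log x$ and $2+\log x$ for $x\ge1$. Each function $\Psi$ in Theorem~\ref{FixedTheorem} is concave and nondecreasing, vanishes at $0$, and satisfies $x\Psi'(x)\le3$ wherever it is differentiable. Therefore $t\,\Psi(x/t)$ is nondecreasing in $t>0$, and
\begin{equation}\label{EqStable}
\Psi(\theta x)\le\Psi(x)+3(\theta-1)\qquad\text{for } x\ge0,\ \theta\ge1.
\end{equation}

We use two classical ways to list all strings of a given length over a given alphabet, each string once, starting with the all-zero string. In a \emph{Gray code}~\cite{Cohn}, consecutive strings differ in exactly one position. In a \emph{de Bruijn cycle}~\cite{deBruijn}, each string is obtained from its cyclic predecessor by appending a letter and deleting the first letter.

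\section{Relations Between the Parsings over a Fixed Alphabet}\label{SectFixed}

We begin with the upper bound. Apart from few exceptions, the non-overlapping phrases that start within one overlapping phrase are together at least as long as $\ell+2\ell+4\ell+\cdots$ plus one final term $\ell$, where $\ell$ can be taken close to $L$.

\begin{lemma}\label{Upper}
Let $\ell\ge1$ be an integer and $E=8\ell\sigma^\ell+1$. Every string of length $n\ge1$ satisfies
\[
\zn\le z\,\Lambda\Bigl(\frac{n}{z\ell}\Bigr)+E,\qquad
\zn_3\le z_3\,\Lambda\Bigl(\frac{n}{z_3\ell}\Bigr)+E,\qquad
\zn\le z_3\,\Lambda^+\Bigl(\frac{n}{z_3\ell}\Bigr)+E.
\]
In particular, $\zn\le n/\ell+E$.
\end{lemma}
\begin{proof}
Consider the novLZ or the nov\LZtrip{} parsing of the string $s$, and let $g$ be a phrase other than the last one. In the first case let $\bar g$ be $g$ extended by the next letter of $s$, and in the second case let $\bar g=g$. By greediness, $\bar g$ occupies a fresh interval.

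Call $g$ \emph{bad} if it is the last phrase, or if $|\bar g|\le2\ell$ and $\bar g$ has a period not exceeding $\ell$. Call it \emph{good} otherwise. At most $2\ell(\sigma+\cdots+\sigma^\ell)\le4\ell\sigma^\ell$ strings have such a length and such a period. No string equals $\bar g$ for three phrases, because the first of the three occurrences would end before the third starts. Hence there are at most $E$ bad phrases. A good phrase has $|\bar g|>\ell$, so $|g|\ge\ell$.

\emph{Claim.} Let $s[a..c]$ be a copy, and let $g_1,\ldots,g_r$ be good phrases, listed from left to right, such that all $\bar g_j$ lie within $[a..c]$. Then $|g_1|+\cdots+|g_r|\ge(2^r-1)\ell$.

Let $p$ be the offset of the copy and $S_j=|g_1|+\cdots+|g_j|$. The string $s[a{-}p..c]$ has period $p$, and at least $p+S_{j-1}$ of its letters precede $g_j$. Thus $\bar g_j$ is a copy with offset $p_j=p(1+\lfloor S_{j-1}/p\rfloor)$. By freshness, $|\bar g_j|>p_j$, and so $|g_j|\ge p_j$. Induction on $j$ now gives $S_j\ge(2^j-1)p$, which proves the claim if $p>\ell$. If $p\le\ell$, then $|\bar g_1|>2\ell$, since $\bar g_1$ has period $p$ and $g_1$ is good. So $S_1\ge2\ell$, and from $|g_j|\ge p_j>S_{j-1}$ we get $S_j\ge2^j\ell$ for all $j\ge1$. The claim is proved.

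Let $f=s[a..b]$ be a phrase of the overlapping parsing. Let $g_1,\ldots,g_m$ be the good phrases starting in $[a..b]$, and let $S$ be their total length.

For the LZ and novLZ parsings, we show that $m\le\Lambda(S/\ell)$. This is clear for $m\le1$. If $m\ge2$, then $f$ is a copy containing $\bar g_1,\ldots,\bar g_{m-1}$. The claim and the inequality $|g_m|\ge\ell$ give $S\ge2^{m-1}\ell$, so $m=\Lambda(2^{m-1})\le\Lambda(S/\ell)$. For the \LZtrip{} and nov\LZtrip{} parsings, the same argument applies with the copy $s[a..b{-}1]$, since now $\bar g_j=g_j$.

For the \LZtrip{} and novLZ parsings, let $m'$ and $S'$ be the number and the total length of the good phrases starting in $[a..b{-}1]$. The first argument, applied to $s[a..b{-}1]$, gives $m'\le\Lambda(S'/\ell)$. Either $m=m'$ and $S=S'$, or $m=m'+1$ and $S\ge S'+\ell$. In both cases $m\le\Lambda^+(S/\ell)$.

The values $S$ sum to at most $n$ over all $f$, so the three bounds follow from Jensen's inequality.
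\end{proof}

Our main examples have the form $u_1^{e_1}\cdots u_M^{e_M}$, and we call the powers $u_i^{e_i}$ \emph{blocks}. We say that $v$ is a \emph{splice} of $u$ if $v=xy$ for some prefix $x$ and some suffix $y$ of $u$. These may be empty and may overlap in $u$, so a splice deletes or duplicates one segment. We say that $v$ is a \emph{mutation} of $u$ if it is obtained from $u$ by substituting one letter.

\begin{lemma}\label{Cheap}
Let $u_1,\ldots,u_M$ be nonempty strings such that $\mu$ of the steps $u_{i-1}\to u_i$ are mutations and all other steps are splices. For any positive integers $e_i$, the string $s=u_1^{e_1}\cdots u_M^{e_M}$ satisfies $z(s)\le z(u_1)+M+\mu$ and $z_3(s)\le z(u_1)+M$.
\end{lemma}
\begin{proof}
For $i\ge2$, write $u_i=x_ic_iy_i$, where $x_i$ is a prefix and $y_i$ is a suffix of $u_{i-1}$, and $c_i$ is a letter for a mutation and is empty for a splice. Let $y_1$, $x_{M+1}$, and $c_{M+1}$ be empty, and put $t_i=y_iu_i^{e_i-1}x_{i+1}$. Then $s=u_1\,t_1c_2\,t_2c_3\cdots t_Mc_{M+1}$. The $i$th block is preceded in $s$ by $y_i$, and $t_i$ is a prefix of $y_iu_i^{e_i}$. Hence each nonempty $t_i$ is a copy with offset $|u_i|$. Parse $u_1$ greedily into pairs, and then take as phrases the nonempty strings among $t_i$ and $c_{i+1}$ (resp., among $t_ic_{i+1}$). It remains to apply Lemma~\ref{Optimal}.
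\end{proof}

The next lemma provides a substitute for a Gray code that uses splices only. The idea is to carry along a list of all letters and to take the required letter from a duplicated part of the list.

\begin{lemma}\label{Cycle}
Let $q\ge2$, $d\ge1$, and $P=0\,0\,1\,2\cdots(q{-}1)$. There is a cyclic sequence of $3q^d$ distinct nonempty strings over $[0..q{-}1]$, beginning with $0^dP$, in which every string has length at most $d+2q+2$ and is a splice of its predecessor.
\end{lemma}
\begin{proof}
Let $x_1=0^d,x_2,\ldots,x_{q^d}$ be a de Bruijn cycle, and let $c_j$ be the letter appended in passing from $x_j$ to $x_{j+1}$ (indices are cyclic). Denote by $P_c$ the prefix of $P$ of length $c+2$; it ends with the letter $c$. Each of the steps
\[
x_jP\ \to\ x_jP_{c_j}\cdot P\ \to\ x_j\cdot c_jP\ \to\ x_{j+1}P
\]
is a splice. In the first two steps the dot separates the prefix from the suffix, and in the last step the prefix is empty. The first three strings have lengths $d+q+1$, at least $d+q+3$, and $d+q+2$. So the length of a string determines which of the three it is, and its first $d$ letters determine $j$.
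\end{proof}

To control the occurrences of substrings, we use the standard device of synchronizing markers. Fix $h\ge1$. A \emph{digit} is a string of length $h$ over $\Sigma$, and a \emph{label} is a nonempty sequence $w=(a_1,\ldots,a_r)$ of digits. The \emph{frame} of $w$ is the string
\[
F(w)=0^{h+1}\;1a_1\,1a_2\cdots1a_r\,1\;0^{h+1}
\]
of length $(h+1)(r+2)+1$. Its part between the two strings $0^{h+1}$ is its \emph{body}. If a label $v$ is a splice of $w$ as a sequence of digits, then $F(v)0^h$ is a splice of $F(w)0^h$.

\begin{lemma}\label{Frames}
Let $s$ be a concatenation of frames and of \emph{gaps}, which are strings of length at most $h$, with no two gaps adjacent. Then every occurrence of $F(w)$ in $s$ is one of these frames, and its label is $w$.
\end{lemma}
\begin{proof}
Cut out of $s$ all maximal runs of more than $h$ zeros. The remaining pieces are the bodies of the frames and parts of the gaps. In any occurrence of $F(w)$, the body is one of these pieces. It is longer than $h$, so it is the body of one of the frames.
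\end{proof}

Put $e(k)=2^k$ for $k\in[0..h]$ and $e(k)=2e(k-1)+1$ for $k>h$. Then $e(k)+1=2^{k-h}(2^h+1)$ for $k\ge h$, and so $e(k)\le(1+2^{-h})2^k$ for all $k$.

\begin{lemma}\label{Expensive}
Let $w_1,\ldots,w_M$ be distinct labels, $u_i=F(w_i)0^h$, and $k_1,\ldots,k_M\ge0$ be integers. The string $s=u_1^{e(k_1)}\cdots u_M^{e(k_M)}$ satisfies $\zn_3(s)\ge\sum_i(k_i+1)$.
\end{lemma}
\begin{proof}
Consider the $i$th block and put $p=|u_i|$. Number the positions of the block from $1$ and its frames from $0$, so that frame $r$ occupies $[rp+1..(r+1)p-h]$. By Lemma~\ref{Frames}, no occurrence of $F(w_i)$ starts before the block. Hence an interval that contains frame $r$ and is longer than $rp$ is fresh.

Let $b_j=e(j)p-\max\{h-j,0\}$. The interval $[1..b_0]$ is frame $0$. For $j\in[1..k_i]$, the interval $[b_{j-1}+1..b_j]$ contains frame $r=e(j-1)$, and its length is $rp+1$ if $j\le h$ and $(r+1)p$ otherwise. Thus the block contains $k_i+1$ disjoint fresh intervals, and Lemma~\ref{Intervals}(a) applies.
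\end{proof}

\thmfixed*

\begin{proof}
Apply Lemma~\ref{Upper} with $\ell=\lfloor L-2\log_\sigma L\rfloor$. Then $E\le8N/L+1=o(N)$ and $\theta=L/\ell\to1$. For each entry of the table, the lemma and~\eqref{EqKS} give $W_{\alpha\to\beta}\le N\Psi(\theta\rho)+E$. For the entries $\min\{\rho,c\}$, we use here that $\beta\le c\alpha$ and $\beta\le\zn\le n/\ell+E$. The upper bounds now follow from~\eqref{EqStable}.

By~\eqref{EqKS}, it suffices to prove the lower bounds for $W_{z\to\zn_3}$, $W_{z_3\to\zn}$, $W_{\zn_3\to z}$, and $W_{\zn\to z_3}$. For each of them and each fixed $h\ge2$, we prove the bound
\begin{equation}\label{EqGoal}
W_{\alpha\to\beta}\ge N\Psi(\rho)-CN/h-o(N)
\end{equation}
with an absolute constant $C$. This is enough, since $h$ is arbitrary. Below, the terms $O(1)$ and $o(N)$ may depend on $h$ and $\sigma$, and $N$ is sufficiently large.

Put $q=\sigma^h$ and $d=\lceil L/h\rceil$, so that $q^d\ge N$. If a label has at most $d+2q+2$ digits, then its frame and one gap have total length at most $(1+\frac1h)L+O(1)\le(1+\frac2h)L$. Let $\gamma_1=0^{hd},\gamma_2,\ldots$ be a Gray code for the strings of length $hd$ over $\Sigma$. We read each $\gamma_i$ as a label of $d$ digits.

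In the first two cases the exponents are chosen as follows. Let $(x_k,y_k)$ be $(2^k,k+1)$ if $\Psi=\Lambda$, and $(2^k+1,k+2)$ if $\Psi=\Lambda^+$. Put $\xi=\rho/(1+\frac5h)$, and let $N'\le N$ be an integer with $N'=N-O(1)$. The point $(\xi,\Psi(\xi))$ is a convex combination, with weights $1-t$ and $t$, of two consecutive points of the list $(0,0),(x_0,y_0),(x_1,y_1),\ldots$ Take $\lfloor tN'\rfloor$ copies of the second point and $N'-\lfloor tN'\rfloor$ copies of the first, and discard all copies of $(0,0)$. This gives $M\le N'$ indices $k_1,\ldots,k_M$ such that
\begin{equation}\label{EqMix}
\sum_i x_{k_i}\le N\xi,\qquad \sum_i y_{k_i}\ge N'\Psi(\xi)-2\ge N\Psi(\rho)-15N/h-o(N).
\end{equation}
The last inequality uses~\eqref{EqStable} and $\Psi(\xi)\le2+\log n=o(N)$.

\medskip\noindent\emph{Case $z\to\zn_3$.}
Identify the digits with $[0..q{-}1]$, let $w_1,w_2,\ldots$ be the labels given by Lemma~\ref{Cycle}, and put $u_i=F(w_i)0^h$. Apart from a prefix and a suffix of bounded length, $u_1$ is a power of a string of length $h+1$. Hence $z(u_1)=O(1)$. Take $N'=N-z(u_1)$ and $s=u_1^{e(k_1)}\cdots u_M^{e(k_M)}$. Then $z(s)\le N$ by Lemma~\ref{Cheap}, and
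\[
|s|\le(1+2^{-h})(1+\tfrac2h)L\cdot N\xi\le NL\rho=n.
\]
Lemma~\ref{Expensive} and~\eqref{EqMix} yield~\eqref{EqGoal}.

\medskip\noindent\emph{Case $z_3\to\zn$.}
Mutations are free for triples, and we arrange that almost every mutation lies in two new intervals. For $j\in[0..h]$, let $G_{i,j}=1^j0^{h-j}$ if $i$ is odd and $G_{i,j}=0^j1^{h-j}$ if $i$ is even (these are the states of a Johnson counter). List the strings $u_{i,j}=G_{i,j}F(\gamma_i)$ in the lexicographic order of the pairs $(i,j)$. Since $G_{i,h}=G_{i+1,0}$, each string in the list is a mutation of the preceding one. As before, $z(u_{1,0})=O(1)$. Take $N'=N-z(u_{1,0})$, and let $s$ be the concatenation of the first $M$ strings of the list raised to the powers $2^{k_1}+1,\ldots,2^{k_M}+1$. Then $z_3(s)\le N$ by Lemma~\ref{Cheap}, and $|s|\le(1+\frac2h)L\cdot N\xi\le n$.

Consider a block $u_{i,j}^{2^k+1}$, put $p=|u_{i,j}|$, and number the positions of the block from $1$. By Lemma~\ref{Frames}, no occurrence of $u_{i,j}$ starts before this block. For $t\in[0..k{-}1]$, the interval $[2^tp..2^{t+1}p]$ has length $2^tp+1$ and contains the occurrence of $u_{i,j}$ at position $2^tp+1$. So these $k$ intervals are fresh.

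For $j\ge1$ there are two more intervals. Let $I$ consist of the frame $F(\gamma_i)$ immediately before the block and the first $j$ positions of the block, and let $J=[j..p]$. Every frame with label $\gamma_i$ to the left of the frame in $I$ is followed by a gap $G_{i,j'}$ with $j'<j$. Every frame with label $\gamma_i$ to the left of the frame in $J$ is preceded by such a gap. These gaps differ from $G_{i,j}$ in the $j$th letter, so $I$ and $J$ are new by Lemma~\ref{Frames}.

The intervals chosen for a block avoid its last $p$ positions, and the interval $I$ of the next block starts within those positions. Hence any two of the chosen intervals share at most one position. There are $\lceil M/(h+1)\rceil$ blocks with $j=0$, so Lemma~\ref{Intervals}(b) gives
\[
\zn(s)\ge\sum_{i=1}^M(k_i+2)-2\Bigl\lceil\frac{M}{h+1}\Bigr\rceil.
\]
Together with~\eqref{EqMix}, this proves~\eqref{EqGoal}.

\medskip\noindent\emph{Case $\zn_3\to z$.}
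Let $v_{i,j}=1^j0^{h-j}F(\gamma_i)F(\gamma_i)$ and $p=|v_{i,j}|\le2(1+\frac2h)L$. Put
\[
s=\prod_{i=1}^M v_{i,0}v_{i,1}\cdots v_{i,h},\qquad
M=\Bigl\lfloor\min\Bigl\{\frac{N-p-1}{h+3},\ \frac{n}{(h+1)p}\Bigr\}\Bigr\rfloor,
\]
so that $|s|\le n$. Cut the string $v_{i,0}\cdots v_{i,h}$ after the $j$th letter of $v_{i,j}$ for every $j\in[1..h]$. Each of the $h-1$ middle pieces is a copy of length $p$ with offset $p$, followed by a letter. The last piece is a non-overlapping copy. The first piece is $v_{i,0}1$. For $i\ge2$ it splits into three nov\LZtrip-type phrases, because $v_{i,0}$ differs from $v_{i-1,0}$ in two positions. For $i=1$ we split it into letters. Hence $\zn_3(s)\le(h+3)M+p+1\le N$.

For $j\ge1$, let $I$ run from the beginning of the frame preceding $v_{i,j}$ to the $j$th letter of $v_{i,j}$, which is $1$. Let $J$ run from this letter to the end of the first frame of $v_{i,j}$. If the frame in $I$ or in $J$ is aligned with an earlier frame with label $\gamma_i$, this letter $1$ is aligned with a $0$. That $0$ is either the $j$th letter of some $v_{i,j'}$ with $j'<j$, or one of the outer zeros of a frame. So $I$ and $J$ are new. Any two of all these intervals share at most one position, and Lemma~\ref{Intervals}(b) gives $z(s)\ge2hM$. This is~\eqref{EqGoal} for $\Psi(\rho)=\min\{\rho,2\}$.

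\medskip\noindent\emph{Case $\zn\to z_3$.}
Let $s=F(\gamma_1)\cdots F(\gamma_M)$, where $M=\lfloor(1-\frac1h)NL\min\{\rho,1\}/|F(\gamma_1)|\rfloor$. Then $|s|\le n$, and $\zn(s)\le|s|/\ell+E\le(1-\frac1h)\theta N+o(N)\le N$. All $M$ frames are new, so $z_3(s)\ge M$, which gives~\eqref{EqGoal}.
\end{proof}

The first phrase of every parsing is a single letter, and for $\ell\ge2$ no good phrase starts there. So the proof of Lemma~\ref{Upper} actually bounds the four entries with $\Lambda$ and $\Lambda^+$ by $(N-1)\Psi(\rho)+o(N)$, for all $n$. Since $\Psi(\rho)\ge\log n-o(N)$ for these entries, their formulas fail unless $\log n=o(N)$.

\corthird*

\begin{proof}
Apply Lemma~\ref{Upper} with $\ell=\lfloor\log_\sigma n-3\log_\sigma\log_\sigma n\rfloor$, so that $n/\ell\sim H$ and $E=o(H)$. Since $\Lambda(x)\le1+x/2$, we get, up to terms $o(H)$,
\[
\zn\le z+\tfrac12H,\qquad \zn\le\tfrac32z_3+\tfrac12H,\qquad \zn\le H.
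\]
Adding the last two inequalities with weights $\frac23$ and $\frac13$ gives $\zn\le z_3+\frac23H+o(H)$.

For the examples, apply Theorem~\ref{FixedTheorem} to $W_{z\to\zn}$ with $N=\lfloor H/2\rfloor$ and to $W_{z_3\to\zn}$ with $N=\lfloor H/3\rfloor$. Then $\rho\to2$ and $\rho\to3$, respectively. As $\Lambda(2)=2$ and $\Lambda^+(3)=3$, the extremal strings have $\zn\sim H$. Padding them with zeros to length $n$ does not decrease $\zn$ and adds at most $2$ to $z$ and $z_3$. The matching lower bounds on $z$ and $z_3$ are the inequalities just proved.
\end{proof}

\section{Relations Between Pairs and Triples over Large Alphabets}\label{SectLarge}

The following lemma has no analogue for triples. Its reason is that, in a series of consecutive long LZ phrases with small offsets, the set of letters in use can only shrink.

\begin{lemma}\label{PairsUpper}
Let $n\ge N\ge1$, and let $\lambda\ge1$ satisfy $\lambda^\lambda=\log\frac{2n}N$. Over any alphabet, a string of length at most $n$ with $z\le N$ satisfies $\zn\le N\log\frac{n}{N\lambda}+O(N)$.
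\end{lemma}
\begin{proof}
Put $X=2n/N$, $R=\log X$, and $T=\sqrt X$. Append empty phrases to the LZ parsing so that it has exactly $N$ phrases. For each phrase $f$ that is a copy, fix an offset $p(f)$. For the other phrases, including the empty ones, put $p(f)=\infty$. Let $B(f)=\log(X+|f|)+2$. By concavity, $\sum_fB(f)\le N(R+3)$.

We build a novLZ-type parsing by splitting each $f$ into $c(f)$ pieces. As in~\cite{KS}, a copy of length $m$ with offset $p$ splits into non-overlapping copies of lengths $p,2p,4p,\ldots$, the last of which may be shorter. Their number is at most $\log(1+m/p)+1$. We use this splitting unless stated otherwise. It gives
\begin{equation}\label{EqSplit}
c(f)\le B(f)-\log t\qquad\text{whenever } 1\le t\le\min\{p(f),X\}.
\end{equation}
If $R$ is bounded by a constant, the case $t=1$ proves the lemma. So assume that $R$ is large, and put $\ell=\lfloor\lambda/2\rfloor$. Then $2\le\ell\le T/2$ and $\ell^\ell\le\lambda^{\lambda/2}=\sqrt R$.

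Call $f$ \emph{regular} if $p(f)\le T\le|f|$. Every irregular phrase has $c(f)\le B(f)-R/2$. For $p(f)>T$ this follows from~\eqref{EqSplit}, and for $|f|<T$ we have $c(f)\le\log(1+T)+1\le R/2+2\le B(f)-R/2$.

The \emph{root} of a regular phrase $f$ is its prefix of length $p(f)$; the phrase is a prefix of a power of its root. Call a regular phrase \emph{expensive} if $p(f)\le\ell$ and no earlier regular phrase has the same root. For expensive phrases we only use $c(f)\le B(f)$. For all other regular phrases we achieve $c(f)\le B(f)-\log\ell$. If $p=p(f)>\ell$, this is~\eqref{EqSplit}. Otherwise $f$ has the same root as an earlier regular phrase, so the two phrases have a common prefix of length $p'=p\lfloor T/p\rfloor\ge T/2\ge\ell$. Take this prefix of $f$ as one piece. The rest of $f$ is empty or a copy with offset $p'$, and splitting it gives $c(f)\le\log(1+|f|/\ell)+2\le B(f)-\log\ell$.

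It remains to count the expensive phrases. Suppose that a regular phrase $f'$ immediately follows a regular phrase $f$. Since $p(f')\le T\le|f|$, the root of $f'$ is a suffix of $f$, and so every letter of $f'$ occurs in $f$. Now consider a maximal series of consecutive regular phrases. Its first expensive phrase contains at most $\ell$ distinct letters, and the rest of the series contains no others. Expensive phrases have distinct roots, so the series has at most $\ell+\ell^2+\cdots+\ell^\ell\le2\sqrt R$ of them.

The first phrase of the parsing is irregular, so every series is immediately preceded by an irregular phrase. If there are $r$ irregular phrases, there are thus at most $2r\sqrt R$ expensive ones. By Lemma~\ref{Optimal},
\[
\zn\le\sum_fc(f)\le N(R+3-\log\ell)+r\bigl((1+2\sqrt R)\log\ell-R/2\bigr).
\]
As $\ell\le\sqrt R$, the coefficient of $r$ is negative for large $R$. Finally, $R-\log\ell=\log\frac{n}{N\lambda}+O(1)$.
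\end{proof}

\thmlarge*

\begin{proof}
For each $N$ there are finitely many admissible $\sigma$ and $n$, so we may assume that $N$ is large. Note that $L\ge1$ and $\rho\ge1$. Put $R=\log\frac{2n}N$; then $1\le R\le N/\log N$.

Apply Lemma~\ref{Upper} with $\ell=\max\{1,\lfloor L/2\rfloor\}\ge L/4$. We have $E=O(N)$, since $\ell\sigma^\ell\le\max\{N,\sqrt N\log N\}$. Hence $z_3\le N$ implies $\zn\le N\Lambda^+(4\rho)+E\le N\log\rho+O(N)$. Together with Lemma~\ref{PairsUpper} and~\eqref{EqKS}, this proves all the upper bounds.

It suffices to prove the lower bounds for $\beta=\zn_3$. We use frames with $h=1$, so that labels are just nonempty strings over $\Sigma$. Let $\gamma_1,\gamma_2,\ldots$ be a Gray code for the strings of length $\lceil L\rceil$; it has at least $N$ terms.

For triples, put $D=L$ and $w_i=\gamma_i$.

For pairs, put $D=\max\{L,\lambda\}$. Apply Lemma~\ref{Cycle} to $q=\min\{\sigma,\lfloor\lambda\rfloor+1\}$ letters of $\Sigma$ with $d=\lceil D\rceil$. It gives a cyclic sequence of $K=3q^d$ strings of length $O(D)$. We have $K\ge R$, because either $q=\sigma$ and $q^d\ge N$, or $q>\lambda$ and $q^d\ge\lambda^\lambda$. The labels $w_1,w_2,\ldots$ have the form $\gamma_iv$, where $v$ belongs to this cyclic sequence. Start with $\gamma_1$ and any $v$. Advance $v$ along the cycle $K-1$ times, then replace $\gamma_i$ with $\gamma_{i+1}$ keeping $v$, and repeat. All the labels obtained are distinct. Every $K$th step is a mutation and the other steps are splices.

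In both cases, put $u_i=F(w_i)0$ for $i\in[1..N]$, and let $p=\max_i|u_i|$. Then $p=\Theta(D)$. Moreover, $D=O(\log N)$, since $\lambda\le\max\{2,\log R\}$. Define
\[
k=\Bigl\lfloor\log\frac{n}{2Np}\Bigr\rfloor,\qquad M=N-p-\lceil N/R\rceil,\qquad s=u_1^{e(k)}\cdots u_M^{e(k)}.
\]
The required bound is $Nk-O(N)$, which is trivial for $k\le0$. So assume $k\ge1$. Then $R\ge k+2\ge3$, and hence $M>0$. We have $|s|\le Np\cdot2^{k+1}\le n$. By Lemma~\ref{Cheap}, $z_3(s)\le p+M\le N$ in the construction for triples, and $z(s)\le p+M+N/K\le N$ in the construction for pairs. By Lemma~\ref{Expensive},
\[
\zn_3(s)\ge Mk\ge Nk-(p+1+N/R)R\ge Nk-O(N),
\]
where the last step uses $p=O(\log N)$ and $R\le N/\log N$.
\end{proof}

\section{Concluding Remarks}\label{SectConclusion}

Over a fixed alphabet and for $\log n=o(N)$, no bound on one of the four sizes in terms of another one and the length can improve on Theorem~\ref{FixedTheorem} by more than $o(N)$. We have not tried to optimize this error term, and its true order is open. The theorem also compares only two parsings at a time. It would be interesting to describe all limit points of the quadruple $(z_3,z,\zn_3,\zn)$ divided by $n/\log_\sigma n$.

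For growing alphabets, Theorem~\ref{LargeTheorem} leaves an error of $O(N)$. When $\log_\sigma N$ is bounded, the markers in our frames take a constant fraction of the string, so finding the linear term seems to need a different construction.

\begin{thebibliography}{9}

\bibitem{deBruijn}
T.~van Aardenne-Ehrenfest, N.~G. de Bruijn, Circuits and trees in oriented linear graphs, Simon Stevin 28 (1951) 203--217.

\bibitem{BilleEtAl}
P.~Bille, I.~L. G{\o}rtz, R.~Jessen, J.~Li, S.~R. Tarnow, R.~Zhou, Logarithmic separation between LZ77 and LZ-End and grammar compression, arXiv:2610.32818, 2026.

\bibitem{Cohn}
M.~Cohn, Affine $m$-ary Gray codes, Information and Control 6 (1963) 70--78.

\bibitem{Gawrychowski}
P.~Gawrychowski, Pattern matching in Lempel--Ziv compressed strings: fast, simple, and deterministic, in: ESA 2011, LNCS 6942, Springer, 2011, pp.~421--432.

\bibitem{KS}
D.~Kosolobov, A.~M. Shur, Comparison of LZ77-type parsings, Information Processing Letters 141 (2019) 25--29; arXiv:1708.03558.

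\bibitem{LZ76}
A.~Lempel, J.~Ziv, On the complexity of finite sequences, IEEE Transactions on Information Theory 22 (1976) 75--81.

\bibitem{ShibataFujie}
H.~Shibata, Y.~Fujie, Sensitivity and size relationships of the Lempel--Ziv factorization, arXiv:2608.03351, 2026.

\bibitem{StorerSzymanski}
J.~A. Storer, T.~G. Szymanski, Data compression via textual substitution, Journal of the ACM 29 (1982) 928--951.

\bibitem{LZ77}
J.~Ziv, A.~Lempel, A universal algorithm for sequential data compression, IEEE Transactions on Information Theory 23 (1977) 337--343.

\end{thebibliography}
\end{document}
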